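\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\mL}{\mathcal L}
\newcommand{\mE}{\mathcal E}
\newcommand{\mR}{\mathbb R}
\newcommand{\tge}{\widehat\theta_{\mathrm{ge}}}
\newcommand{\tm}{\widehat\theta_{(m)}}
\newcommand{\ts}[1]{\widehat\theta_{\mathrm{stage},#1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of the Statistical Efficiency\\[4pt]
of Distributed Quasi-Newton Updating}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The distributed quasi-Newton (DQN) estimator of Wu, Huang and Wang (2023)
matches the whole-sample estimator after a fixed number of communication
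rounds. We give a short, self-contained proof. One Lipschitz estimate controls
both the estimation error and the matrix update, so a single induction covers
all stages and both the SR1 and BFGS formulas. One elementary moment lemma then
gives the rate. The one- and two-stage efficiency results follow under weaker
conditions than the original ones. We also show by example that the published
statements need two corrections, one to the constant in an error bound and one
to the admissible number of workers, and we prove the corrected statements.
\end{abstract}

\section{INTRODUCTION}

When $N$ observations are spread over $M$ workers, each holding $n=N/M$ of them,
minimizing the whole-sample loss over $\theta\in\mR^p$ requires communication.
The statistical question is how few rounds suffice to come within
$o_p(N^{-1/2})$ of the minimizer.

The cheapest method is to average the local minimizers \citep{zhang2013}. Its
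bias is generally of order $1/n$, which limits the number of workers. A Newton
step reduces this bias but transmits Hessian matrices \citep{huang2019}.
Approximate Newton methods transmit only vectors, at the price of solving a
local problem in every round \citep{shamir2014,wang2018,jordan2019,fan2023}.

The DQN method of \citet{wu2023}, henceforth WHW, avoids both costs. Its main
guarantee is that $K$ stages are enough when
\begin{equation}\label{eq:whwrate}
Np^{2K}(\log p)^{K+1}/n^{2K+2}\to0 .
\end{equation}
This is their Theorem 1 for $K=1$, Theorem 2 for $K=2$, and Corollary 1 in
general; we follow the arXiv version. A robust and private variant was developed
by \citet{wang2024}, but we know of no other proof of these results. The
original proof compares the first stage with an exact Newton step and imports
the mean squared error theorem of \citet{zhang2013}. For later stages it inverts
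the updating formulas and treats SR1 and BFGS separately, once for $K=2$ and
again for general $K$. It also needs the error recursion of \citet{broyden1973}
and a preliminary linear convergence lemma, taken in part from
\citet{mokhtari2018}.

Our proof needs none of these ingredients. Stage $k+1$ applies the map
$\Phi_k(\theta)=\theta-H_k\dot\mL(\theta)$, whose Lipschitz constant is small
when $H_k$ is close to the inverse Hessian. The new estimation error is a
difference of two values of $\Phi_k$. So is the secant residual, which bounds
$H_{k+1}-H_k$. Hence the same estimate shrinks the error and keeps the matrix
accurate for the next stage. The induction starts from a deterministic bound on
the distance between the one-shot average and the whole-sample minimizer.

Several ideas are borrowed. The localization event is that of
\citet{zhang2013}. The cancellation of the linear term in an average of inverse
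Hessians appears in \citet[Lemma 1]{shamir2014}, in \citet{wang2018} and in WHW,
whose third-derivative expansion we also keep. Proving a deterministic
contraction before bounding its factor follows \citet{shamir2014} and
\citet{fan2023}. Our induction is a crude form of the bounded deterioration
argument of \citet{broyden1973}, which suffices because $K$ is fixed.

Two parts of the published statements are false as printed. First, the one-stage
error bound holds with probability arbitrarily close to one, but for a fixed
constant that probability need not tend to one. Second, the error bounds need a
restriction on $M$. Ours follows from \eqref{eq:whwrate} when $K\le3$, so the
efficiency results for these $K$ are unaffected. For $K=4$, efficiency can fail
without it.

Section 2 defines the estimator and states the results. Section 3 gives the
counterexamples, and Section 4 contains closing remarks. The proofs are in the
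Appendix.

\section{METHODOLOGY}

\subsection{Distributed Multi-Stage Quasi-Newton Estimator}

Write $\av{a_m}=M^{-1}\sum_{m=1}^M a_m$ for an average over workers, and
$\|\cdot\|$ for the Euclidean or spectral norm. Let $\mL_{(m)}(\theta)$ be the
mean of the losses $\ell(X_i,Y_i;\theta)$ on worker $m$, and let
$\mL=\av{\mL_{(m)}}$. The minimizers of $\mL_{(m)}$, $\mL$ and $E\ell$ over the
parameter space $\Theta$ are $\tm$, $\tge$ and $\theta_0$. Dots denote
derivatives in $\theta$, and we suppress $(X,Y)$. The third derivative is
$\dddot\ell=[\partial_1\ddot\ell,\dots,\partial_p\ddot\ell]\in\mR^{p\times p^2}$,
so $\dddot\ell\,(u\otimes I_p)$ is the derivative of $\ddot\ell$ in the
direction $u$.

Each worker runs a local quasi-Newton algorithm, which returns $\tm$ and a
matrix $H_{(m,0)}$. The DQN estimators are
\begin{equation}\label{eq:dqn}
\ts0=\av{\tm},\qquad H_0=\av{H_{(m,0)}},\qquad
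\ts{k+1}=\ts k-H_k\dot\mL(\ts k).
\end{equation}
Put $s_k=\ts{k+1}-\ts k$ and $y_k=\dot\mL(\ts{k+1})-\dot\mL(\ts k)$. The secant
residual is $v_k=s_k-H_ky_k$. If $v_k=0$, then $H_{k+1}=H_k$. Otherwise
\begin{equation}\label{eq:update}
H_{k+1}-H_k=
\begin{cases}
\dfrac{v_kv_k^\top}{v_k^\top y_k}&\text{(SR1)},\\[12pt]
\dfrac{v_ks_k^\top+s_kv_k^\top}{s_k^\top y_k}
-\dfrac{(v_k^\top y_k)\,s_ks_k^\top}{(s_k^\top y_k)^2}&\text{(BFGS)}.
\end{cases}
\end{equation}
The second line is the usual BFGS product formula, expanded with
$H_ky_k=s_k-v_k$ \citep{dennis1977}. As in Appendix D of WHW, the SR1 update is
skipped unless, for a fixed $c_1\in(0,1)$,
\begin{equation}\label{eq:guard}
|v_k^\top y_k|\ge c_1\|v_k\|\|y_k\|\quad\text{or}\quad
|w_k^\top s_k|\ge c_1\|w_k\|\|s_k\|,\qquad w_k=y_k-H_k^{-1}s_k .
\end{equation}
Their proofs use the second test. The first is the standard one, printed there
with $s_k$ in place of $y_k$.

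The implementation in WHW never transmits $H_k$, which is the average of
matrices held by the workers. This average obeys \eqref{eq:update}, because the
BFGS formula is affine in the matrix and their SR1 algorithm adds the same
correction on every worker.

\subsection{Theoretical Properties}

Limits are taken as $n\to\infty$ with $K$ fixed. The model, $p$ and $M$ may
depend on $n$, but the constants in the following conditions may not.

\begin{itemize}
\item[(C1)] ({\sc Randomness}) The $N$ observations are independent with a
common distribution.

\item[(C2)] ({\sc Parameters}) The loss is convex in $\theta$. The set $\Theta$
is compact and convex, and contains the closed ball $B(\theta_0,\delta)$ for a
constant $\delta>0$.

\item[(C3)] ({\sc Local Strong Convexity}) With
$\Omega(\theta)=E\ddot\ell(\theta)$, the spectrum of $\Omega(\theta_0)$ lies in
$[\tau_{\min},\tau_{\max}]$, where $\tau_{\min}>0$.

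\item[(C4)] ({\sc Smoothness}) We have $E\|\dot\ell(\theta_0)\|^8\le C_G^8$ and
$E\|\ddot\ell(\theta_0)-\Omega(\theta_0)\|^8\le C_H^8$. There is a function
$C=C(X,Y)$ with $EC^8\le C_{\max}^8$ such that, for
$\theta,\theta'\in B(\theta_0,\delta)$ and $\|u\|=1$,
\[
\|\ddot\ell(\theta)-\ddot\ell(\theta')\|\le C\|\theta-\theta'\|,\qquad
\|\{\dddot\ell(\theta)-\dddot\ell(\theta')\}(u\otimes I_p)\|
\le C\|\theta-\theta'\| .
\]

\item[(C5)] ({\sc Convergence}) The local matrices have reached their limits,
$H_{(m,0)}=\{\ddot\mL_{(m)}(\tm)\}^{-1}$.

\item[(C6)] ({\sc Dimensionality}) $p/n\to0$.

\item[(C7)] ({\sc Number of Workers}) $Mp/n^7\to0$.
\end{itemize}

Conditions (C1)--(C6) are those of WHW or weaker, read as their proofs use them.
In particular, convexity of the loss and $B(\theta_0,\delta)\subset\Theta$ are
standing assumptions of \citet{zhang2013}, from which WHW take their Lemmas 1
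and 2. We have corrected a sign in (C3), and (C5) is stated as it is applied in
their Appendix A.1. WHW also assume the information identity
$E\{\dot\ell(\theta_0)\dot\ell(\theta_0)^\top\}=\Omega(\theta_0)$. We omit it,
since taking traces would give $p\le C_G^2/\tau_{\min}$. Condition (C7) is new,
and Example 2 shows that it cannot be dropped.

The contraction factor is exactly the one in WHW:
\begin{align*}
\Delta={}&\Big\langle\|\tm-\theta_0\|^2
+\|\ddot\mL_{(m)}(\theta_0)-\Omega(\theta_0)\|^2\\
&\quad+\big\|\{\dddot\mL_{(m)}(\theta_0)-\dot\Omega(\theta_0)\}
\{(\tm-\theta_0)\otimes I_p\}\big\|\Big\rangle+\|\ts0-\theta_0\| .
\end{align*}

\begin{theorem}\label{thm:main}
Under (C1)--(C7), for either update, there is a constant $\kappa$ such that,
with probability tending to one,
\begin{equation}\label{eq:contract}
\|\ts k-\tge\|\le\kappa\Delta\,\|\ts{k-1}-\tge\|,\qquad 1\le k\le K .
\end{equation}
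Moreover,
\begin{equation}\label{eq:rate}
\|\ts K-\tge\|=O_p\big(p^{(5K+2)/8}/n^{K+1}\big)+o_p(N^{-1/2}).
\end{equation}
If (C4) holds with moments of integer order $r\ge8$, then (C7) may be replaced
by $Mp/n^{r-1}\to0$.
\end{theorem}

\noindent
The proof is in Appendix A.1. For $k=2$, \eqref{eq:contract} is the inequality
in Theorem 2 of WHW. Since $(5K+2)/8\le K$ and
$Mp/n^{2K+1}\le Np^{2K}/n^{2K+2}$, efficiency follows at once.

\begin{corollary}\label{cor:eff}
Suppose that (C1)--(C6) hold and $Np^{2K}/n^{2K+2}\to0$. If $K\le3$, then
$\|\ts K-\tge\|=o_p(N^{-1/2})$. The same is true for $K\ge4$ if (C7) holds, or
if (C4) holds with moments of order $2K+2$.
\end{corollary}

\noindent
This contains the efficiency conclusions of Theorems 1 and 2 of WHW, with the
logarithms in \eqref{eq:whwrate} removed. (For $p=1$ we read $\log p$ as
$\log 2$, since \eqref{eq:whwrate} would otherwise be vacuous.)

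It remains to discuss the inequality in their Theorem 1 and Corollary 1. It
measures the initial error from $\theta_0$ instead of $\tge$:
\begin{equation}\label{eq:printed}
\|\ts K-\tge\|\le\kappa\Delta^K\|\ts0-\theta_0\| .
\end{equation}
WHW reach this form by discarding $\|\tge-\theta_0\|$ as a term of higher order,
which in general it is not. The next theorem supplies the missing comparison.
Its variance condition follows from their information identity.

\begin{theorem}\label{thm:printed}
Suppose that (C1)--(C7) hold and
$E\{u^\top\dot\ell(\theta_0)\}^2\ge\tau_{\min}$ for some unit vector $u$. For
every $\varepsilon>0$ there is a constant $\kappa$ such that \eqref{eq:printed}
has probability at least $1-\varepsilon$ for all large $n$. Moreover, there is a
nonrandom bias $b=b_n$ with
\begin{equation}\label{eq:bias}
-\Omega(\theta_0)(\ts0-\theta_0)=\dot\mL(\theta_0)+b+o_p(N^{-1/2}).
\end{equation}
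If $\sqrt N\|b\|$ tends to $0$ or to $\infty$, then \eqref{eq:printed} holds for
a fixed $\kappa$ with probability tending to one.
\end{theorem}

\noindent
The proof is in Appendix A.2. Example 1 shows that a fixed $\kappa$ can fail
when the bias is exactly of order $N^{-1/2}$.

\section{COUNTEREXAMPLES}

The models below have $p=1$ and satisfy (C1)--(C6) and the information identity.
Here and in the Appendix we abbreviate
\[
x_k=\ts k,\quad e_k=\|x_k-\tge\|,\quad d_m=\tm-\theta_0,\quad
g_m=\dot\mL_{(m)}(\theta_0),
\]
and we put $d=\av{d_m}=x_0-\theta_0$ and $g=\av{g_m}$.

\medskip
{\sc Example 1. (No Fixed Constant in \eqref{eq:printed})} Let $Y$ be standard
exponential, $\ell=\theta Y-\log\theta$, $\Theta=[1/2,2]$ and $M=n$. Then
$\theta_0=1$ and (C7) holds. By Lemma \ref{lem:moment} in Appendix B,
$\max_m|g_m|\to_p0$. Hence, with probability tending to one, $\tm=1/(1+g_m)$,
$\tge=1/(1+g)$ and $H_{(m,0)}=\tm^2$. We have $d_m=-g_m+g_m^2/(1+g_m)$,
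$n\av{g_m^2}\to_p1$ and $ng\to_dN(0,1)$. Therefore
\[
nd\to_dZ\sim N(1,1),\qquad n(x_0-\tge)\to_p1,\qquad n\av{d_m^2}\to_p1 .
\]
Substituting $H_0=x_0^2+\av{d_m^2}-d^2$ and $\dot\mL(x_0)=1/\tge-1/x_0$ into
\eqref{eq:dqn} gives
\[
x_1-\tge=-(x_0-\tge)\,\frac{x_0(x_0-\tge)+\av{d_m^2}-d^2}{x_0\tge},
\]
so $n^2e_1\to_p2$. Here $\Delta=\av{d_m^2}+|d|$, so
$n^2\Delta|d|\to_d(1+|Z|)|Z|$. For every $\kappa$, the probability that
\eqref{eq:printed} fails at $K=1$ thus tends to $P\{\kappa(1+|Z|)|Z|<2\}>0$.

\medskip
{\sc Example 2. (Too Many Workers)} Let $M=n^7$. Let $Y=10n$ with probability
$n^{-8}$, and place the remaining mass on $\{-2,0,2\}$ so that $EY=0$ and
$EY^2=1$. Then $EY^8$ is bounded. Fix a smooth even function $\chi:\mR\to[0,1]$
equal to $1$ on $[-2,2]$ and to $0$ outside $(-3,3)$. Take $\Theta=[-3,3]$ and
$\ell=\psi(\theta)-Y\theta$, where $\psi$ is even and
$\ddot\psi=e^{-n}+(1-e^{-n})\chi$. Then $\theta_0=0$ and $\Delta\le12$.

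With probability tending to $1/e$, exactly one observation equals $10n$ and the
overall mean satisfies $|\bar Y|\le1/n$. On this event, one worker has local
mean in $[8,12]$, so that $\tm=3$ and $H_{(m,0)}=e^n$. On every other worker,
$\tm$ is the local mean and $H_{(m,0)}=1$. Thus $\tge=\bar Y$, $H_0\sim e^n/M$
and $\dot\mL(x_0)=x_0-\bar Y\in[-9/M,-5/M]$. It follows that
$x_1\asymp e^n/M^2$, and both \eqref{eq:contract} and \eqref{eq:printed} fail at
the first stage.

In one dimension both updates give the secant method: $x_{k+1}$ is the zero of
the chord of $\dot\mL$ through $x_{k-1}$ and $x_k$. On each of the half-lines
$\pm\theta\ge3$, the gradient is affine and equals $e^{-n}\theta\pm a+o(1)$,
where $a=\int_0^3\chi$. We obtain successively
\[
x_2\asymp e^n/M^3,\qquad x_3\sim-ae^n,\qquad x_4\sim-ae^n/3 .
\]
So the four-stage estimator is inconsistent, although $N=n^8$ satisfies
\eqref{eq:whwrate} with $K=4$.

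The error bounds need a restriction on $M$ even if the model does not change
with $n$. Take $\ell=X(\theta-Y)^2/2$, where $P(X\le t)=1/(1-\log t)$ on
$(0,1]$. Let $Y=\pm c$ be symmetric and independent of $X$, with $c^2=EX/EX^2$,
and let $\Theta=[-2c,2c]$. Then $\Delta$ is bounded, $e_1=|1-H_0\bar X|e_0$, and
$EH_{(m,0)}\ge\sup_{t}t^{-1}P(X\le t)^n=\infty$. For fixed $n$ and $M\to\infty$,
we get $H_0\to_p\infty$, while $\sqrt M(x_0-\tge)$ and $\sqrt Md$ have
nondegenerate normal limits. Both bounds therefore fail if $M$ grows fast enough
with $n$.

\section{CONCLUDING REMARKS}

The proof uses the updating formula only through the bound
$\|H_{k+1}-H_k\|=O(\|v_k\|/\|s_k\|)$. It therefore also covers the method that
keeps $H_k=H_0$. The guaranteed rate thus comes from the accuracy of the
averaged inverse Hessian, which the updates merely preserve. Likewise, (C5) is
needed only up to a symmetric error of order $\Delta$ in $H_0$. We have not
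studied a growing number of stages, or moment bounds in (C4) that grow with $p$.

\appendix
\section*{APPENDIX}

\section{Proof of the Main Theoretical Results}

We keep the abbreviations of Section 3 and add
\begin{gather*}
\Omega=\Omega(\theta_0),\quad G_m=\ddot\mL_{(m)}(\theta_0),\quad G=\av{G_m},
\quad T_m=\dddot\mL_{(m)}(\theta_0),\quad T=\dot\Omega(\theta_0),\\
Q=\av{\|d_m\|^2+\|G_m-\Omega\|^2},\quad\text{so that}\quad
\Delta=Q+\av{\|(T_m-T)(d_m\otimes I_p)\|}+\|d\| .
\end{gather*}
By Jensen's inequality, $\|d\|^2+\|G-\Omega\|^2\le Q$. Constants implied by
$\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$, $r$, $c_1$ and the
constants in (C2)--(C4).

The first Lipschitz bound in (C4) gives
$\|\dddot\ell(\theta_0)(u\otimes I_p)\|\le C\|u\|$. Each of the $p$ blocks of
$\dddot\ell(\theta_0)$ thus has norm at most $C$, so
$\|\dddot\ell(\theta_0)\|\le\sqrt p\,C$. Condition (C4) also permits
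differentiation under the expectation. Hence $Eg_m=0$, $ET_m=T$ and
$\|T(u\otimes I_p)\|\le C_{\max}\|u\|$.

\subsection{Proof of Theorem 1}

Put $\tau=\tau_{\min}$, $\rho=\min\{\delta,\tau/(8C_{\max})\}$ and
$B=B(\theta_0,\rho)$. Let $\mE_m$ be the event that $\|g_m\|<\tau\rho/4$, that
$\|G_m-\Omega\|\le\tau/4$, and that the mean of $C$ on worker $m$ is at most
$2C_{\max}$. Part 1 is deterministic. It proves \eqref{eq:contract} on
$\mE=\bigcap_m\mE_m$ whenever $\Delta$ is below a small constant. Part 2 shows
that this happens with probability tending to one, and gives the rate.

\medskip
{\sc Part 1.} Let $f$ be $\mL$ or any $\mL_{(m)}$. On $B$, the Hessian $\ddot f$
is $2C_{\max}$-Lipschitz and within $\tau/2$ of $\Omega$, so its spectrum lies
in $[\tau/2,2\tau_{\max}]$. Thus, for $\theta,\theta'\in B$,
\begin{equation}\label{eq:convex}
\|\dot f(\theta)-\dot f(\theta')\|\asymp\|\theta-\theta'\|,\qquad
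(\theta-\theta')^\top\{\dot f(\theta)-\dot f(\theta')\}
\asymp\|\theta-\theta'\|^2 .
\end{equation}
On the boundary of $B$ we have
$f-f(\theta_0)\ge\tau\rho^2/4-\rho\|\dot f(\theta_0)\|>0$. By convexity, the
minimizer of $f$ lies in the interior of $B$ and is a zero of $\dot f$. In
particular,
\begin{equation}\label{eq:local}
\|d_m\|\lesssim\|g_m\|,\qquad\|\tge-\theta_0\|\lesssim\|g\|,\qquad x_0\in B .
\end{equation}

\emph{Step 1: the initial point.} The remainder
$R_m(\theta)=\dot\mL_{(m)}(\theta)-g_m-\Omega(\theta-\theta_0)$ satisfies
\begin{equation}\label{eq:remainder}
\|R_m(\theta)\|\lesssim\big(\|G_m-\Omega\|+\|\theta-\theta_0\|\big)
\|\theta-\theta_0\|,\qquad\theta\in B .
\end{equation}
Since $\dot\mL_{(m)}(\tm)=0$ and $\av{\tm}=x_0$, we have
$\dot\mL(x_0)=\av{R_m(x_0)-R_m(\tm)}$. Hence
\begin{equation}\label{eq:start}
e_0\asymp\|\dot\mL(x_0)\|\lesssim Q\le\Delta .
\end{equation}

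\emph{Step 2: the initial matrix.} Let $A_m=\ddot\mL_{(m)}(\tm)$ and
$D_m=A_m-G$. Expanding the product $D_mA_m^{-1}D_m$ shows that
\begin{equation}\label{eq:inverse}
G(A_m^{-1}-G^{-1})G=D_mA_m^{-1}D_m-D_m .
\end{equation}
We have $\|D_m\|\lesssim\|d_m\|+\|G_m-\Omega\|+\|G-\Omega\|$, so
$\av{\|D_m\|^2}\lesssim Q$. By (C4),
$A_m-G_m=T_m(d_m\otimes I_p)+O(\|d_m\|^2)$, so
\[
\av{D_m}=\av{(T_m-T)(d_m\otimes I_p)}+T(d\otimes I_p)+O(Q)=O(\Delta).
\]
Both $G^{-1}$ and $A_m^{-1}$ have norm at most $2/\tau$. Averaging
\eqref{eq:inverse} therefore gives $\|H_0-G^{-1}\|\lesssim\Delta$.

\emph{Step 3: the induction.} Let $U=B(\tge,e_0)$. By \eqref{eq:start}, every
point of $U$ is within $2e_0+\|d\|\lesssim\Delta$ of $\theta_0$. For small
$\Delta$, it follows that $U\subset B$ and that $\|\ddot\mL-G\|\lesssim\Delta$
on $U$. We claim that, for $0\le k\le K$,
\begin{equation}\label{eq:induct}
x_k\in U,\qquad\|H_k-G^{-1}\|\lesssim\Delta .
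\end{equation}
This holds for $k=0$ by Step 2. Suppose it holds for some $k<K$. The map
$\Phi(\theta)=\theta-H_k\dot\mL(\theta)$ has Jacobian
$I_p-H_k\ddot\mL(\theta)=O(\Delta)$ on $U$, so
\begin{equation}\label{eq:lip}
\|\Phi(\theta)-\Phi(\theta')\|\lesssim\Delta\|\theta-\theta'\|,
\qquad\theta,\theta'\in U .
\end{equation}
We apply this twice. First, $x_{k+1}-\tge=\Phi(x_k)-\Phi(\tge)$. Hence
$e_{k+1}\lesssim\Delta e_k$, which is \eqref{eq:contract}, and $x_{k+1}\in U$
for small $\Delta$. Second, $v_k=\Phi(x_{k+1})-\Phi(x_k)$, so
$\|v_k\|\lesssim\Delta\|s_k\|$. To close the induction, it suffices to check
that, when $v_k\ne0$,
\[
\|H_{k+1}-H_k\|\lesssim\|v_k\|/\|s_k\| .
\]
By \eqref{eq:convex}, $\|y_k\|\asymp\|s_k\|$ and $s_k^\top y_k\asymp\|s_k\|^2$.
The bound can then be read off \eqref{eq:update} for BFGS, and for SR1 under the
first test in \eqref{eq:guard}. It is trivial for a skipped update. For the
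second test, note that $H_k$ is symmetric, and is bounded and invertible by
\eqref{eq:induct}. Since $v_k=-H_kw_k$, for small $\Delta$ we get
\[
|v_k^\top y_k|=|w_k^\top(s_k-v_k)|\ge\|w_k\|\,(c_1\|s_k\|-\|v_k\|)
\gtrsim\|v_k\|\|s_k\| ,
\]
and the bound follows again. The induction has $K$ steps, so one threshold for
$\Delta$ and one constant $\kappa$ serve for all of them.

\medskip
{\sc Part 2.} Let $r\ge8$ be the order of the moments in (C4). Lemma
\ref{lem:moment} applies, after division by a constant, to each of
\[
\dot\ell(\theta_0),\qquad\ddot\ell(\theta_0)-\Omega,\qquad C-EC,\qquad
p^{-1/2}\{\dddot\ell(\theta_0)-T\}.
\]
Its tail bound gives $P(\mE^c)\lesssim Mp/n^{r-1}\to0$. Its moment bound gives
$E\|G_m-\Omega\|^2\lesssim p^{1/4}/n$ and $E\|T_m-T\|^2\lesssim p^{5/4}/n$. By
independence, $E\|g_m\|^2\lesssim1/n$ and $E\|g\|^2\lesssim1/N$. On $\mE$,
\eqref{eq:local} and \eqref{eq:start} give
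$\|d\|\le e_0+\|\tge-\theta_0\|\lesssim Q+\|g\|$, and hence
\[
e_0\lesssim Q\lesssim\av{\|g_m\|^2+\|G_m-\Omega\|^2},\qquad
\Delta\lesssim Q+\av{\|T_m-T\|\|g_m\|}+\|g\| .
\]
The Cauchy--Schwarz and Markov inequalities now yield
\[
e_0=O_p(p^{1/4}/n),\qquad\Delta=O_p(p^{5/8}/n+N^{-1/2}).
\]
Both are $o_p(1)$ by (C6). So Part 1 applies with probability tending to one,
and $e_K\le(\kappa\Delta)^Ke_0$ gives \eqref{eq:rate}. \qed

\subsection{Proof of Theorem 2}

By Theorem \ref{thm:main}, we only have to compare $e_0$ with $\|d\|$. The
vectors $\xi_m=R_m(\tm)\mathbf 1_{\mE_m}$ are independent and identically
distributed. Let $b$ be their mean. By \eqref{eq:local}, \eqref{eq:remainder}
and Lemma \ref{lem:moment},
\[
E\|\av{\xi_m}-b\|^2\lesssim M^{-1}E\big(\|g_1\|^4+\|G_1-\Omega\|^4\big)
\lesssim p^{1/2}/(nN)=o(1/N).
\]
On $\mE$ we have $-\Omega d=g+\av{\xi_m}$, which proves \eqref{eq:bias}.

We next use the Berry--Esseen theorem \citep[Section XVI.5]{feller1971}. For a
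standardized sum of $N$ independent copies of a centered variable $Z$, it bounds
the uniform distance of the distribution function from the standard normal one
by $3E|Z|^3/\{(EZ^2)^{3/2}\sqrt N\}$. Take $Z=u^\top\dot\ell(\theta_0)$. Then
$\sqrt Nu^\top g$ falls in any nonrandom interval of length $2t$ with
probability at most $t/\sqrt\tau+O(N^{-1/2})$. With \eqref{eq:bias}, this gives
$P(\sqrt N\|\Omega d\|\le t)\le2t/\sqrt\tau+o(1)$ for every $t>0$. In other
words, $N^{-1/2}=O_p(\|d\|)$. Hence
\[
e_0\le\|d\|+\|\tge-\theta_0\|=\|d\|+O_p(N^{-1/2})=O_p(\|d\|),
\]
which is the first assertion.

If $\sqrt N\|b\|\to\infty$, then $\sqrt N\|d\|\to_p\infty$ by \eqref{eq:bias},
and the last display gives $e_0\le\{1+o_p(1)\}\|d\|$. If $\sqrt N\|b\|\to0$,
then the formula for $\dot\mL(x_0)$ in Step 1 gives
$e_0\lesssim Q^{1/2}\|d\|+\|\av{\xi_m}\|=o_p(\|d\|)$. In both cases
$e_0\le2\|d\|$ with probability tending to one. \qed

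\section{A Useful Lemma}

The lemma combines the classical trace moment method with truncation, in the
manner of \citet{fuk1971}. See \citet{jirak2024} for sharper matrix
inequalities, which we do not need.

\begin{lemma}\label{lem:moment}
Let $\bar W$ be the mean of $n$ independent copies of a centered random matrix
$W$ with at most $p$ rows. Suppose that $E\|W\|^r\le1$ for an integer $r\ge8$.
Then, for every $\eta>0$ and all $n\ge2/\eta$,
\[
E\|\bar W\|^8\le c\,p/n^4,\qquad P(\|\bar W\|\ge\eta)\le c_{r,\eta}\,p/n^{r-1},
\]
where $c$ is an absolute constant and $c_{r,\eta}$ depends only on $r$ and
$\eta$.
\end{lemma}

\begin{proof}
Let $q$ be even. Let $V_1,\dots,V_n$ be independent copies of a centered matrix
$V$ with at most $p$ rows and $E\|V\|^j\le2^jn^{j/2-1}$ for $2\le j\le q$. For
$S=\sum_iV_i$,
\[
\|S\|^q\le\operatorname{tr}\{(SS^\top)^{q/2}\}
=\sum_{i_1,\dots,i_q}\operatorname{tr}
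\big(V_{i_1}V_{i_2}^\top\cdots V_{i_{q-1}}V_{i_q}^\top\big).
\]
A term in which some index occurs exactly once has mean zero. Group the other
terms by the partition of $\{1,\dots,q\}$ into blocks of equal indices. A
partition with block sizes $j_1,\dots,j_l\ge2$ accounts for at most $n^l$ terms,
each with mean at most $p\prod_hE\|V\|^{j_h}\le p\,2^qn^{q/2-l}$. There are at
most $q^q$ partitions, so
\begin{equation}\label{eq:trace}
E\|S/n\|^q\le(2q)^qp/n^{q/2}.
\end{equation}
Taking $V=W$ and $q=8$ proves the first bound.

For the second, let $W'=W\mathbf 1\{\|W\|\le n\}$, $V=W'-EW'$ and $q=2r-2$. For
$2\le j\le q$,
\[
E\|V\|^j\le2^jE\|W'\|^j\le2^jn^{\max(j-r,0)}\le2^jn^{j/2-1},
\]
so \eqref{eq:trace} applies. Also $\|EW'\|=\|E(W-W')\|\le n^{1-r}\le\eta/2$.
Outside an event of probability at most $n^{1-r}$, none of the $n$ copies is
truncated, and then $\bar W=S/n+EW'$. By Markov's inequality,
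\[
P(\|\bar W\|\ge\eta)\le n^{1-r}+P(\|S/n\|\ge\eta/2)
\le\{1+(4q/\eta)^q\}\,p/n^{r-1}. \qedhere
\]
\end{proof}

\end{document}
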